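\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Net}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[Global Saddle Points in Coherent Problems]{Global Saddle Points in Coherent Problems:\\ Looking Farther Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coherence is a standard hypothesis for min-max optimization beyond the convex-concave case. \citet{M18} stated that optimistic mirror descent converges to a saddle point in every coherent problem with exact, Lipschitz gradients. However, the method may converge to a stationary point that is not a saddle point. We show that the stated conclusion can be obtained, under weaker hypotheses, if the extra-gradient step looks ahead along random deviations. We assume only that the objective is $C^1$ and that one Minty solution exists. With exact gradients and Bregman reciprocity, the iterates converge monotonically to a global saddle point. With noisy gradients, a single-call variant converges almost surely to an explicitly identified saddle point, without strict coherence or reciprocity. We then determine the minimax rate for the duality gap, up to logarithms, for every modulus of continuity and noise level. For $T$ queries of a Lipschitz gradient with noise variance $\sigma^2$, this rate is $T^{-2/m}+(\sigma^2/T)^{2/(m+2)}$, where $m\geq2$ is the dimension of the larger \emph{player} rather than that of the problem.
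\end{abstract}

\maketitle

\section{Introduction}

Adversarial learning leads to min-max problems that are neither convex nor concave. Two difficulties arise there: gradient methods may cycle, and the points at which they stop need not be solutions. The first has a well-known remedy, the extra-gradient step of \citet{Kor76} and \citet{Nem04}. This paper is about the second.

Our point of departure is the work of \citet{M18} on \emph{coherent} problems, whose saddle points are the solutions of the Minty variational inequality. Their main result (Theorem~4.1) states that optimistic mirror descent (OMD) converges monotonically to a saddle point, provided that gradients are exact and Lipschitz and that the geometry satisfies Bregman reciprocity. For noisy gradients they require strict coherence (Theorem~4.3). The first statement needs a further hypothesis, as Proposition~\ref{prop:example} below shows. Indeed, the conference version of their paper adds to the definition of coherence that \emph{every stationary point is a saddle point}. \citet{MAM19} gave a detailed proof under that definition, for smooth mirror maps.

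Later work has gone in several directions. \citet{Ora26} proved last-iterate convergence of optimistic multiplicative weights in convex-concave problems. \citet{HIMM20} removed strictness from the noisy, unconstrained case when all zeros of the field are Minty solutions; see \citet{YL26} for the current picture. \citet{DL15} and \citet{Pet23} bounded stationarity residuals under Minty-type conditions. Closest to us, \citet{AFSZ25} combined extra-gradient steps with the ellipsoid method to find stationary points in polynomial time. They also showed that finding a Minty solution needs exponentially many queries in the dimension. The guarantees in these papers yield global solutions only under additional assumptions that make stationary points optimal.

We make no such assumption, and we change the point at which the extra gradient is taken. With a random look-ahead, the Bregman divergence to a global saddle point decreases monotonically to zero, even if the gradient is merely continuous (Theorem~\ref{thm:exact}). A lazy version needs neither exact gradients, nor strictness, nor reciprocity (Theorem~\ref{thm:noisy}).

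We then ask how fast a saddle point can be approached. The key observation is that a profitable deviation of \emph{one} player gives a cut in the \emph{joint} space, so the players' action sets can be explored separately. This leads to a rate for the duality gap that depends on the larger player's dimension (Theorem~\ref{thm:rate}) and is optimal up to logarithms (Theorem~\ref{thm:lower}). Without coherence, the dimensions add up (Proposition~\ref{prop:incoherent}). The argument also finds global Nash equilibria of coherent nonconvex games with a number of queries polynomial in the number of players, when each player has bounded dimension (Corollary~\ref{cor:games}). To our knowledge, these guarantees are new. The classical tools behind them are credited where they appear.

\section{Problem setup and preliminaries}

\subsection{Saddle-point problems}
For $i=1,2$, let $\X_i\subset\mathbb R^{d_i}$ be compact and convex with nonempty interior. We study
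\begin{equation}\tag{SP}\label{eq:SP}
\min_{x_1\in\X_1}\max_{x_2\in\X_2}f(x_1,x_2),
\end{equation}
where $f$ is $C^1$ on $\X=\X_1\times\X_2$. The players' losses are $f_1=f$ and $f_2=-f$, and $g=(g_i)_i$ with $g_i=\nabla_{x_i}f_i$. We measure progress by the \emph{duality gap}
\[
\Gap(x)=\sum_i\Delta_i(x),\qquad \Delta_i(x)=f_i(x)-\min_{q_i\in\X_i}f_i(q_i,x_{-i}),
\]
which vanishes exactly at global saddle points. We put
\[
d=\sum_i d_i,\qquad m=\max\{2,\max_i d_i\}.
\]
Given a norm, $R$ is the diameter of $\X$ and $G>0$ is a bound on $\|g\|_*$. A query at $z$ returns $\hat g=g(z)+U$. Conditionally on the past and on $z$, we assume $\E U=0$ and $\E\|U\|_*^2\leq\sigma^2$.

\subsection{Variational inequalities and coherence}
The set of \emph{Minty solutions} is the closed convex set
\[
\X^*=\{p\in\X:\ip{g(z)}{z-p}\geq0\text{ for all }z\in\X\}.
\]
Following \citet{M18}, \eqref{eq:SP} is \emph{coherent} if $\X^*$ is its set of saddle points. Our positive results assume only that
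\begin{equation}\tag{M}\label{eq:M}
\X^*\neq\varnothing .
\end{equation}
This holds in every solvable coherent problem, under either version of the definition.

Define the \emph{violation} $v(x,z)=\ip{g(z)}{x-z}$. Then $x\in\X^*$ if and only if $v(x,\cdot)\leq0$, and
\begin{equation}\label{eq:cut}
\ip{g(z)}{x-p}\geq v(x,z)\qquad\text{for all }p\in\X^*,\ x,z\in\X.
\end{equation}
If $q$ differs from $x$ only in block $i$, the chain rule gives
\begin{equation}\label{eq:ray}
v\big(x,x+t(q-x)\big)=-t\,\frac{d}{dt}f_i\big(x+t(q-x)\big).
\end{equation}
In particular, every Minty solution is a global saddle point. This integration along rays is classical \citep{CGR04}.

Stationary points, on the other hand, need not be saddle points.

\begin{proposition}\label{prop:example}
The problem $f(x)=x_1^3-x_2^3$ on $[-1,1]^2$ is coherent, and $g$ is $6$-Lipschitz. From any point of $(0,1]^2$, Euclidean OMD with exact gradients and $0<\inf_n\gamma_n\leq\sup_n\gamma_n<1/6$ converges to the origin, where the gap equals $2$.
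\end{proposition}

\section{Mirror descent with random look-ahead}

\subsection{The method}
A \emph{distance-generating function} (DGF) is a continuous, $K$-strongly convex $h\colon\X\to\mathbb R$ whose subdifferential has a continuous selection $\nabla h$ on its domain. The Bregman divergence, prox-mapping and mirror map are
\begin{gather*}
D(p,x)=h(p)-h(x)-\ip{\nabla h(x)}{p-x},\\
P_x(y)=\argmin_{x'\in\X}\{D(x',x)-\ip{y}{x'}\},\qquad
Q(y)=\argmax_{x\in\X}\{\ip yx-h(x)\}.
\end{gather*}
\emph{Reciprocity} means that $D(p,x_n)\to0$ whenever $x_n\to p$. It fails, for instance, for $h(x)=-\sqrt{1-\|x\|_2^2}$ on the unit ball.

OMD takes the step $X_{n+1}=P_{X_n}(-\gamma_ng(Z_n))$ with the look-ahead point $Z_n=P_{X_n}(-\gamma_ng(X_n))$. We instead draw this point from a law $\mu_{X_n}$, defined as follows. To sample from $\mu_x$, choose a set of deviating players uniformly among $\{1\}$, $\{2\}$ and $\{1,2\}$. Draw $q_i$ uniformly from $\X_i$ if $i$ deviates, and set $q_i=x_i$ otherwise. Return $x+t(q-x)$, with $t$ uniform in $[0,1]$. All draws are independent.

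With exact gradients, we start at $X_1\in\operatorname{dom}\partial h$ and set
\begin{equation}\label{eq:exact}
Z_n\sim\mu_{X_n},\qquad
\gamma_n=\frac{K\,v(X_n,Z_n)_+}{\|g(Z_n)\|_*^2},\qquad
X_{n+1}=P_{X_n}(-\gamma_ng(Z_n)),
\end{equation}
with $0/0=0$. This step-size comes from hyperplane projection methods \citep{SS99}. Sampling one inequality at a time is the idea of random feasibility methods \citep{Pol01}.

With noise, the sign of $v$ has to be learned, so we keep each look-ahead point for a while. Split the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_k|=k$. At the start of $I_k$, draw $Z_k$ from $\mu_x$, where $x$ is the current state. At each $n\in I_k$, make one query at $Z_k$, with answer $\hat g_n$. Let $\bar g_n$ be the average of the \emph{earlier} answers in the block, or $0$ if there are none. Starting from $Y_1=0$, set
\begin{equation}\label{eq:noisy}
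X_n=Q(n^{-4/5}Y_n),\qquad
\chi_n=\mathbf 1\{\ip{\bar g_n}{X_n-Z_k}>0\},\qquad
Y_{n+1}=Y_n-\chi_n\hat g_n.
\end{equation}
This is a form of dual averaging \citep{Nes09}, in which the factor $n^{-4/5}$ acts as a vanishing Tikhonov regularization. It stores a fixed number of vectors and uses no problem constants.

\subsection{Convergence analysis}
Our first result gives the conclusion of Theorem~4.1 of \citet{M18} for \eqref{eq:exact}, without Lipschitz continuity.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:M}, and run \eqref{eq:exact} with any DGF.
\begin{enumerate}
\item[(a)] For every $p\in\X^*$, the sequence $D(p,X_n)$ is nonincreasing, and
\[
\sum_{n=1}^\infty\E\bigg[\Big(\frac{\Gap(X_n)}{4GR}\Big)^{m+3}\bigg]\leq\frac{48\,D(p,X_1)}{KR^2}.
\]
\item[(b)] Almost surely, all limit points of $X_n$ lie in $\X^*$. Under reciprocity, $X_n$ converges almost surely to a global saddle point $x^*\in\X^*$, and $D(x^*,X_n)\downarrow0$.
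\end{enumerate}
If $g$ is $L$-Lipschitz, the same holds when ordinary OMD steps of size at most $K/L$ are inserted between iterations.
\end{theorem}

Thus random look-ahead can be added to OMD without losing its descent property. If we give up monotonicity, we can also dispense with exact gradients and reciprocity.

\begin{theorem}\label{thm:noisy}
Assume \eqref{eq:M}, and run \eqref{eq:noisy} with any DGF and any $\sigma<\infty$. Let $p=\argmin_{\X^*}h$. Then $D(p,X_n)\to0$ almost surely. In particular, $X_n$ converges almost surely to the global saddle point $p$.
\end{theorem}

This covers noisy bilinear problems on arbitrary convex bodies, as well as the problem of Proposition~\ref{prop:example}.

\section{Look-ahead with a variable metric}

\subsection{The method}
To obtain the optimal rate, we choose deviations more carefully and let the DGF adapt. In this section and the next, norms are Euclidean. After translating and rescaling, we assume $0\in\X$ and $R,G,\sigma\leq1$. The method knows $\sigma$. We describe it for $N$ players with arbitrary $C^1$ losses $f_i$, since $g$, $\Gap$, $\X^*$, \eqref{eq:cut} and \eqref{eq:ray} make sense in that generality.

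Fix a dense sequence $z_1,z_2,\dots$ in $\X$. Epoch $k=1,2,\dots$ has parameters
\[
T=2^{km},\qquad M=\lfloor16d^2\ln(6T)\rfloor+1,\qquad \tau=1/T+4\sigma\sqrt{d/T},
\]
and $B$ is the least odd integer with $B\geq24\ln T$. To \emph{boost} an estimator means to take the coordinatewise median of $B$ fresh copies. The epoch starts from $X_1=0$ and $A_1=I$, and has $M$ rounds. Round $n$, at the state $x=X_n$, has three parts.

\smallskip\noindent\emph{1. Search.}
Do the following for each player $i$, keeping $x_{-i}$ fixed. Let $\Net_0=\{0\}$. For $1\leq j\leq k$, let $\Net_j$ be a fixed maximal $2^{-j}$-separated subset of $\X_i$, and put $s_j=2^{(k-j)m+1}$. Give each $u\in\Net_j$ a parent $u'\in\Net_{j-1}$ with $\|u-u'\|\leq2^{1-j}$. Estimate the increment of $f_i$ from $u'$ to $u$ by boosting
\begin{equation}\label{eq:edge}
\frac1{s_j}\sum_{l=1}^{s_j}\ip{\hat g_i(u'+t_l(u-u'),x_{-i})}{u-u'},
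\qquad t_l\sim\mathrm{Unif}\Big[\frac{l-1}{s_j},\frac l{s_j}\Big].
\end{equation}
Let $\hat\phi(u)$ be the sum of these estimates along the path from the root to $u$. Let $\tilde g_i(u)$ be the boosted average of the $i$-th blocks of $s_j$ answers at $(u,x_{-i})$. For each $j$, minimize
\begin{equation}\label{eq:model}
\hat\phi(u)+\ip{\tilde g_i(u)}{q_i-u}
\quad\text{over }u\in\Net_j,\ q_i\in\X_i,\ \|q_i-u\|\leq2^{-j},
\end{equation}
and call the resulting $q=(q_i,x_{-i})$ a \emph{candidate}.

\smallskip\noindent\emph{2. Test.}
For each candidate $q$, draw a list of independent look-ahead points
\begin{equation}\label{eq:list}
Z_l=x+T^{-\theta_l}(q-x),\qquad \theta_l\sim\mathrm{Unif}\Big[\frac{l-1}T,\frac lT\Big],\qquad l=1,\dots,T.
\end{equation}
For each $j\leq k$, also form the constant list $Z_1=\dots=Z_T=z_j$. Each list defines
\[
w=\frac1T\sum_{l=1}^Tg(Z_l),\qquad \delta=\frac1T\sum_{l=1}^T\ip{g(Z_l)}{x-Z_l}.
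\]
Replace $g$ by oracle answers and boost, keeping the list fixed, to get $(\hat w,\hat\delta)$. If some list has $\hat\delta\geq\tau$, \emph{reject} $x$ and let $w_n$ be its $\hat w$. Otherwise \emph{accept} $x$ and let $w_n=x$.

\smallskip\noindent\emph{3. Mirror step.}
If $w_n=0$, keep the state and the matrix unchanged. Otherwise, with $\|y\|_A^2=y^\top Ay$, set
\begin{equation}\label{eq:metric}
\begin{aligned}
y_n&=w_n/\|w_n\|_{A_n^{-1}},& A_n^+&=A_n+y_ny_n^\top/d,\\
X_{n+1}&=P_{X_n}(-y_n/(2d)),\qquad& A_{n+1}&=A_n^+/(1+1/(4d^2)),
\end{aligned}
\end{equation}
where $P$ is the prox-mapping of the DGF $\frac12\|\cdot\|_{A_n^+}^2$.

\smallskip
The epoch outputs an accepted state of least norm, or $0$ if there is none. The update \eqref{eq:metric} is a version of the space dilation, or ellipsoid, method \citep{Sho77,NY83}, and median boosting also goes back to \citet{NY83}. The plan of either accepting a point or separating it strictly from $\X^*$ is that of \citet{AFSZ25}. Their test certifies stationarity. The multiscale search and the logarithmic spacing in \eqref{eq:list} allow ours to certify the duality gap.

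\subsection{Convergence analysis}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. Since $g$ is continuous on a compact convex set, some modulus satisfies $\|g(x)-g(x')\|\leq\omega(\|x-x'\|)$. For $T>1+\sigma^2/\omega(1)^2$, define $r_T\in(0,1)$ and $\eps_T$ by
\begin{equation}\label{eq:rate}
r_T^{-m}\Big(1+\frac{\sigma^2}{\omega(r_T)^2}\Big)=T,\qquad \eps_T=r_T\,\omega(r_T).
\end{equation}
For $\omega(r)=Lr^\nu$ with fixed $L>0$ and $\nu\in(0,1]$, this gives
\[
\eps_T\asymp T^{-(1+\nu)/m}+(\sigma^2/T)^{(1+\nu)/(m+2\nu)}.
\]

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:M}, and let $\hat X_n$ be the output of the last epoch completed within $n$ oracle queries. Then $\hat X_n$ converges almost surely to the point of least norm in $\X^*$. For every modulus $\omega$ of $g$ and all large $n$,
\[
\E[\Gap(\hat X_n)]\leq C(\ln n)^5\,\eps_n.
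\]
The constant $C$ and the threshold on $n$ depend only on $d$ and $\omega(1)$.
\end{theorem}

The method does not know $\omega$. The total dimension enters its cost only polynomially, which has the following consequence.

\begin{corollary}\label{cor:games}
Consider a normalized $N$-player game satisfying \eqref{eq:M}, and let $\eps\in(0,1)$. With probability at least $1-\eps$, one epoch finds a point from which no player can gain more than $\eps$ by any unilateral deviation, using:
\begin{enumerate}
\item[(a)] $\mathrm{poly}(N,L,1/\eps)$ gradient queries, if $m$ is fixed and $g$ is $L$-Lipschitz;
\item[(b)] $\mathrm{poly}(d,1/\eps)$ gradient queries and $O(d^2\ln(2d/\eps))$ best responses per player, for any $m$ and $\omega$, if the search is replaced by a best-response oracle.
\end{enumerate}
\end{corollary}

\section{Lower bounds}

We return to two players and fix a normalized domain $\X$. Algorithms may be randomized and may know $\omega$ and $\sigma$.

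\begin{theorem}\label{thm:lower}
Suppose $\max_id_i\geq2$, and fix a modulus $\omega$ and $\sigma\in[0,1]$. There is $c>0$ such that, for all large $T$ and every algorithm making $T$ queries, some solvable coherent problem with $\|g\|\leq1$, modulus $\omega$ and Gaussian noise of total variance $\sigma^2$ forces the output $\hat X$ to satisfy
\[
\E[\Gap(\hat X)]\geq c\,\eps_T.
\]
\end{theorem}

Hence Theorem~\ref{thm:rate} is optimal up to logarithms, simultaneously for all moduli. The proof hides a bump, as is customary in global optimization \citep{NY83,WBS18}.

To isolate the role of coherence, we record a smooth analogue of the quadratic lower bound for finding non-strict saddle points of matrices \citep{Dal24}.

\begin{proposition}\label{prop:incoherent}
There is $c>0$ such that, for all large $T$ and every algorithm making $T$ exact gradient queries, some problem with a saddle point and a $1$-Lipschitz field $g$ bounded by $1$ forces $\E[\Gap(\hat X)]\geq c\,T^{-2/(d_1+d_2)}$.
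\end{proposition}

For exact Lipschitz gradients and $d_1=d_2\geq2$, coherence therefore reduces the number of queries for accuracy $\eps$ from at least order $\eps^{-d/2}$ to order $\eps^{-d/4}$, up to logarithms.

\section{Conclusions}

One Minty solution suffices for convergence to a global saddle point, provided that the extra gradient is sometimes taken far from the current state. Up to logarithms, the worst-case cost is that of optimizing for one player alone. The logarithmic factors have not been optimized, and the optimal rate is proved for epoch outputs, which need not approach their limit monotonically. We leave open whether that rate is compatible with monotone convergence in a fixed geometry.

\appendix

\section{Coherence and random deviations}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Here $g(x)=(3x_1^2,3x_2^2)$, which is $6$-Lipschitz. The only saddle point is $p=(-1,-1)$, and $\ip{g(x)}{x-p}=3\sum_ix_i^2(x_i+1)\geq0$. Since Minty solutions are saddle points, $\X^*=\{p\}$ and the problem is coherent.

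A coordinate $u\in(0,1]$ has look-ahead value $u'=u-3\gamma_nu^2\in[u/2,u]$. Its next value is $u-3\gamma_nu'^2\in[u/2,\,u-3\gamma_nu^2/4]$, so projections are inactive. Both coordinates stay positive and decrease to $0$. Finally, $\Delta_1(0)=\Delta_2(0)=1$.
\end{proof}

For $Z\sim\mu_x$, put $\Phi(x)=\E[v(x,Z)_+]$ and $\Psi(x)=\E[v(x,Z)_+^2]$.

\begin{lemma}\label{lem:merit}
The functions $\Phi$ and $\Psi$ are continuous and vanish exactly on $\X^*$. Moreover,
\[
\Psi(x)\geq\frac{G^2R^2}{24}\Big(\frac{\Gap(x)}{4GR}\Big)^{m+3}.
\]
\end{lemma}

\begin{proof}
Continuity follows from dominated convergence. The support of $\mu_x$ is $\X$ and $v(x,\cdot)$ is continuous, which identifies the zeros.

Suppose $\Gap(x)>0$, and choose $i$ with $\Delta_i(x)\geq\Gap(x)/2$. Put $\theta=\Delta_i(x)/(2GR)\leq1/2$, and let $b$ be a best response of player $i$. With probability $\theta^{d_i}/3\geq\theta^m/3$, only $i$ deviates and $q_i\in b+\theta(\X_i-b)$. For such $q$, the function $\psi(t)=f_i(x+t(q-x))$ satisfies $|\psi'|\leq GR$ and
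\[
\psi(0)-\psi(1)\geq\Delta_i(x)-\theta GR=\theta GR.
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\frac{\theta GR}2\Big)^2\leq\Big(\int_{\theta/2}^1(-\psi'(t))_+\,dt\Big)^2\leq\frac2\theta\int_0^1(-t\psi'(t))_+^2\,dt .
\]
Now \eqref{eq:ray} gives $\Psi(x)\geq\theta^{m+3}G^2R^2/24$, as required.
\end{proof}

\section{Convergence analysis of random look-ahead}

We use the following facts from \citet[Proposition~B.3 and Lemma~B.1]{M18}. For $p\in\X$, $x\in\operatorname{dom}\partial h$ and any dual vector $y$, we have $D(p,x)\geq\frac K2\|x-p\|^2$ and
\begin{align}
D(p,P_x(y))&\leq D(p,x)+\ip y{x-p}+\|y\|_*^2/(2K),\label{eq:prox}\\
D(p,Q(y))&\leq h(p)-h(Q(y))+\ip y{Q(y)-p}.\label{eq:fenchel}
\end{align}
We also use the standard fact that $Q=\nabla h^*$ is $(1/K)$-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:prox}, \eqref{eq:cut} and the choice of $\gamma_n$,
\begin{equation}\label{eq:descent}
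D(p,X_{n+1})\leq D(p,X_n)-\frac K{2G^2}\,v(X_n,Z_n)_+^2.
\end{equation}
This holds on every sample path, for all $p\in\X^*$ at once. Taking expectations and summing gives $\sum_n\E\Psi(X_n)\leq2G^2D(p,X_1)/K$. Lemma~\ref{lem:merit} then proves (a).

It also follows that $\Psi(X_n)\to0$ almost surely, so every limit point $x^*$ lies in $\X^*$. One exists by compactness. Under reciprocity, $D(x^*,X_n)$ tends to $0$ along a subsequence. By \eqref{eq:descent} with $p=x^*$, the whole sequence decreases to $0$.

Finally, consider an OMD step from $x$ to $x^+$ with look-ahead point $z$. Proposition~B.4 of \citet{M18} states that
\[
D(p,x^+)\leq D(p,x)-\gamma\ip{g(z)}{z-p}+\frac{\gamma^2}{2K}\|g(z)-g(x)\|_*^2-\frac K2\|z-x\|^2.
\]
For $p\in\X^*$ and $\gamma\leq K/L$, the right side is at most $D(p,x)$. Thus \eqref{eq:descent} remains true when such steps are inserted, with $X_n$ the state just before the $n$-th random step.
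\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Put $\beta_n=n^{4/5}$ and $\alpha_n=\beta_n-\beta_{n-1}$. Let $S_k$ be the state at the start of $I_k$. Note that $n\asymp k^2$ for $n\in I_k$.

\emph{Step 1: an energy inequality.}
Define
\[
W_\beta(y)=\max_{x\in\X}\{\ip y{x-p}+\beta(h(p)-h(x))\},\qquad E_n=W_{\beta_n}(Y_n).
\]
The maximum defining $E_n$ is attained at $X_n$, so \eqref{eq:fenchel} gives $E_n\geq\beta_nD(p,X_n)$. It suffices to show that $E_n=o(\beta_n)$ almost surely.

Evaluating at $X_{n+1}$ gives $E_{n+1}\leq W_{\beta_n}(Y_{n+1})+\alpha_{n+1}(h(p)-h(X_{n+1}))$. The gradient of $W_\beta$ is $Q(\cdot/\beta)-p$, which is $1/(K\beta)$-Lipschitz. Since $h$ and $\alpha_n$ are bounded, summing yields
\begin{equation}\label{eq:energy}
E_{t+1}\leq O(1)+\sum_{n\leq t}\Big[\alpha_n(h(p)-h(X_n))-\chi_n\ip{\hat g_n}{X_n-p}+\frac{\|\hat g_n\|_*^2}{2K\beta_n}\Big].
\end{equation}

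\emph{Step 2: motion within a block.}
Let $\rho_k=\sum_{n\in I_k}\|X_{n+1}-X_n\|$. We have
\[
K\|X_{n+1}-X_n\|\leq\|\hat g_n\|_*/\beta_{n+1}+(\beta_n^{-1}-\beta_{n+1}^{-1})\|Y_n\|_*.
\]
The $L^2$ norm of $Y_n$ is $O(n)$, so that of the right side is $O(n^{-4/5})$. Hence $\E\rho_k^2=O(k^{-6/5})$. This is summable, so $\rho_k\to0$ almost surely.

\emph{Step 3: decomposition.}
Let $n\in I_k$. If $\chi_n\neq\mathbf 1\{v(X_n,Z_k)>0\}$, then $|v(X_n,Z_k)|\leq R\|\bar g_n-g(Z_k)\|_*$. Together with \eqref{eq:cut}, this gives
\[
\chi_n\ip{g(Z_k)}{X_n-p}\geq v(S_k,Z_k)_+-G\rho_k-R\|\bar g_n-g(Z_k)\|_*.
\]
Therefore the $n$-th summand in \eqref{eq:energy} is at most
\begin{equation}\label{eq:terms}
\alpha_n\big[\kappa(\alpha_n)+h(S_k)-h(X_n)\big]+\xi_k+\zeta_n+e_n,
\end{equation}
where
\begin{align*}
\kappa(\alpha)&=\max_{x\in\X}\{h(p)-h(x)-\Phi(x)/\alpha\},\\
\xi_k&=\Phi(S_k)-v(S_k,Z_k)_+,\\
\zeta_n&=-\chi_n\ip{\hat g_n-g(Z_k)}{X_n-p},\\
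e_n&=G\rho_k+R\|\bar g_n-g(Z_k)\|_*+\|\hat g_n\|_*^2/(2K\beta_n).
\end{align*}

\emph{Step 4: each term of \eqref{eq:terms} sums to $o(\beta_t)$ almost surely.}
Taking $x=p$ shows that $\kappa\geq0$. The maximizers defining $\kappa(\alpha)$ thus have $\Phi=O(\alpha)$. As $\alpha\to0$, their limit points lie in $\X^*$, where $h\geq h(p)$. Hence $\kappa(\alpha_n)\to0$. By Step~2 and the uniform continuity of $h$, the bracket in \eqref{eq:terms} tends to $0$. Since $\sum_{n\leq t}\alpha_n=\beta_t$, this settles the first term.

The $\xi_k$ are bounded martingale differences, so $\sum_kk^{-3/5}\xi_k$ converges almost surely. Kronecker's lemma gives $\sum_{j\leq k}j\xi_j=o(k^{8/5})$. An incomplete last block adds only $O(\sqrt t)$.

The variables $\chi_n$ and $X_n$ are determined before the $n$-th query. Hence the $\zeta_n$ are martingale differences with bounded variance, and $\sum_n\zeta_n/\beta_n$ converges almost surely. Kronecker's lemma applies again.

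After $j\geq1$ answers in a block, $\E\|\bar g_n-g(Z_k)\|_*=O(j^{-1/2})$, by orthogonality of martingale differences and equivalence of norms. With Step~2, this gives $\sum_{n\in I_k}\E e_n=O(k^{1/2})$. Consequently $\sum_n\E e_n/\beta_n=O(\sum_kk^{-11/10})<\infty$. A last application of Kronecker's lemma completes the proof.
\end{proof}

\section{Convergence analysis of the variable-metric method}

We first bound the number of consecutive rounds in which a point can be strictly separated from the state.

\begin{lemma}\label{lem:dilation}
There is no $p\in\X$ such that $\|w_n\|\leq3$ and $\ip{w_n}{X_n-p}\geq1/T$ for all $n=1,\dots,M$.
\end{lemma}

\begin{proof}
Suppose that there is. We claim that $\|X_n-p\|_{A_n}\leq1$, which is true for $n=1$. If it holds for $n$, then $t=\ip{y_n}{X_n-p}$ lies in $[0,1]$. Apply \eqref{eq:prox} in the norm $\|\cdot\|_{A_n^+}$, whose dual norm is at most $1$ at $y_n$. This gives
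\[
\|X_{n+1}-p\|_{A_n^+}^2\leq1+\frac{t^2}d-\frac td+\frac1{4d^2}\leq1+\frac1{4d^2},
\]
and proves the claim.

It follows that $\|w_n\|_{A_n^{-1}}\geq1/T$, so $\|y_n\|\leq3T$ and $\operatorname{tr}A_{M+1}\leq d+9MT^2/d$. On the other hand,
\[
\frac{\det A_{n+1}}{\det A_n}=\frac{1+1/d}{(1+1/(4d^2))^d}\geq e^{1/(4d)}.
\]
With $u=M/(4d^2)$, the arithmetic-geometric mean inequality yields $e^u\leq1+36uT^2$. Since $e^u-1\geq ue^{u/2}$, we get $u\leq4\ln(6T)$. This contradicts the choice of $M$.
\end{proof}

In the next statement and its proof, $C$ denotes constants that depend only on $m$.

\begin{proposition}\label{prop:epoch}
Let $p$ be the point of least norm in $\X^*$. Suppose $T=2^{km}\geq d$ and $T>1+\sigma^2/\omega(1)^2$. Epoch $k$ makes a deterministic number of queries, at most $CNd^2k^3T$. With probability at least $1-Cd^4/T$, its output $x$ satisfies
\begin{gather}
\Delta_i(x)\leq C\sqrt d\,k^{3/2}(\eps_T+1/T)\quad\text{for all }i,\label{eq:out1}\\
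\max_{j\leq k}v(x,z_j)\leq2\tau,\qquad \|x\|^2\leq\|p\|^2+2/T.\label{eq:out2}
\end{gather}
\end{proposition}

\begin{proof}
Write $r=r_T$ and $\eps=\eps_T$. By \eqref{eq:rate} and $m\geq2$,
\begin{equation}\label{eq:scales}
T^{-1/2}\leq2^{-k}\leq r<1,\qquad \sigma/\sqrt T\leq r^{m/2}\omega(r)\leq\eps.
\end{equation}
Comparing volumes gives $|\Net_j|\leq3^m2^{jm}$. A round makes at most $B(4\cdot3^mNkT+(N+1)kT)$ queries. Since $B\leq Ck$ and $M\leq Cd^2k$, the query bound follows.

\emph{Step 1: the good event.}
Suppose each copy of a scalar estimator has conditional mean square error at most $s^2$. It then errs by more than $2s$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the boosted estimate errs by more than $2s$ with probability at most $e^{-B/8}\leq T^{-3}$. We apply this to every boosted estimate, and we use one further event of probability at most $T^{-3}$ per list in Step~3. There are at most $CMNdT\leq Cd^4T^2$ exceptional events. We work outside their union.

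\emph{Step 2: the search finds approximate best responses.}
Fix a state $x$ and a player $i$, and let $\phi(u)=f_i(u,x_{-i})-f_i(0,x_{-i})$. Put $b_j=2^{-j}2^{-(k-j)m/2}$, which is nondecreasing in $j$.

The estimator \eqref{eq:edge} is unbiased for $\phi(u)-\phi(u')$. Each of its sampling segments has length at most $2^{1-j}/s_j\leq2^{-k}$. Its centered summands are martingale differences with variance at most $\|u-u'\|^2(\sigma^2+\omega(2^{-k})^2)$. Its boosted error is therefore at most $3b_j(\sigma+\omega(2^{-k}))$. Similarly,
\[
2^{-j}\|\tilde g_i(u)-\nabla\phi(u)\|\leq2\sqrt m\,\sigma b_j.
\]
Hence, at every admissible pair $(u,q_i)$, the value \eqref{eq:model} differs from $\phi(q_i)$ by at most
\begin{equation}\label{eq:modelerror}
3jb_j\big(\sigma+\omega(2^{-k})\big)+2\sqrt m\,\sigma b_j+2^{-j}\omega(2^{-j}).
\end{equation}
Choose $j\in\{1,\dots,k\}$ with $r/2<2^{-j}\leq r$. By \eqref{eq:scales},
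\[
b_j\,\omega(2^{-k})\leq2^{-k}\omega(2^{-k})\leq\eps,\qquad
\sigma b_j=\frac\sigma{\sqrt T}\,2^{j(m/2-1)}\leq2^{m/2-1}\eps.
\]
So \eqref{eq:modelerror} is at most $Ck\eps$. Every point of $\X_i$ belongs to an admissible pair. The candidate $q$ at this level thus satisfies
\begin{equation}\label{eq:response}
f_i(x)-f_i(q)\geq\Delta_i(x)-Ck\eps.
\end{equation}

\emph{Step 3: accepted states have small gap.}
Every list satisfies
\begin{equation}\label{eq:testerror}
\|\hat w-w\|\leq2\sigma\sqrt{d/T},\qquad|\hat\delta-\delta|\leq2\sigma/\sqrt T.
\end{equation}
If $x$ is accepted, then $\delta\leq2\tau$ for every list. The constant lists give the first part of \eqref{eq:out2}.

For the list \eqref{eq:list}, use \eqref{eq:ray} and substitute $t=T^{-\theta}$. Conditionally on $x$ and $q$, the mean of $\delta$ is
\[
\bar\delta=\int_0^1v\big(x,x+T^{-\theta}(q-x)\big)\,d\theta
=\frac{f_i(x+(q-x)/T)-f_i(q)}{\ln T}.
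\]
Each $T^{-\theta_l}$ ranges over an interval of length at most $(\ln T)/T\leq T^{-1/2}$. Hence each $v(x,Z_l)$ ranges over an interval of length at most
\[
\ell=\min\{2,\;T^{-1/2}+\omega(T^{-1/2})\}.
\]
Hoeffding's inequality gives $\delta\geq\bar\delta-\ell\sqrt{B/T}$, except with probability $e^{-2B}\leq T^{-3}$. Since $\|g\|\leq1$, at an accepted state every candidate of player $i$ satisfies
\begin{equation}\label{eq:gain}
f_i(x)-f_i(q)\leq1/T+(\ln T)\big(2\tau+\ell\sqrt{B/T}\big).
\end{equation}
By \eqref{eq:scales}, $\tau\leq1/T+4\sqrt d\,\eps$ and $\ell/\sqrt T\leq1/T+\eps$. Combining \eqref{eq:gain} with \eqref{eq:response} proves \eqref{eq:out1} for all accepted states.

\emph{Step 4: a state of small norm is accepted.}
If $X_n$ is rejected, then \eqref{eq:cut} and \eqref{eq:testerror} give
\[
\ip{w_n}{X_n-p}\geq\hat\delta-4\sigma\sqrt{d/T}\geq1/T.
\]
Moreover, $\|w_n\|\leq3$ in every round, because $T\geq d$. By Lemma~\ref{lem:dilation}, some accepted state has $\ip{X_n}{X_n-p}<1/T$. For that state,
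\[
\|X_n\|^2\leq\|p\|^2+2\ip{X_n}{X_n-p}\leq\|p\|^2+2/T.
\]
The output is an accepted state of no larger norm.
\end{proof}

We need one more property of the rate. For $\lambda\geq1$, \eqref{eq:rate} gives $r_{\lambda T}\geq\lambda^{-1/m}r_T$. By concavity of $\omega$ and $m\geq2$,
\begin{equation}\label{eq:regular}
\eps_{\lambda T}\geq\eps_T/\lambda,\qquad \eps_T\geq\omega(1)r_T^2\geq\omega(1)/T.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By the Borel--Cantelli lemma, almost surely \eqref{eq:out2} holds in all but finitely many epochs. Any limit point $x$ of the outputs then has $v(x,z_j)\leq0$ for all $j$, and $\|x\|\leq\|p\|$. By density, $x\in\X^*$, so $x=p$.

Let $k$ be the last epoch completed within $n$ queries, and let $T=2^{km}$. Constants may now depend on $d$ and $\omega(1)$. Epoch $k+1$ is unfinished, so $T\leq n\leq Ck^3T$. Since $\Gap\leq N$, Proposition~\ref{prop:epoch} and \eqref{eq:regular} give
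\[
\E[\Gap(\hat X_n)]\leq Ck^{3/2}\eps_T\leq Ck^{9/2}\eps_n\leq C(\ln n)^5\eps_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
For (a), we may assume $L\geq1$ and take $\omega(r)=Lr$. Then $\eps_T\leq L(2/T)^{2/(m+2)}$ and $d\leq mN$. Apply Proposition~\ref{prop:epoch} with $T$ polynomially large in $N$, $L$ and $1/\eps$.

For (b), take $T=4^k$ and use one best response per player as the candidates. Step~2 is no longer needed, and the failure probability is $O(d^4/T)$. Step~4 is unchanged. By \eqref{eq:gain} with $\ell\leq2$, the output has $\Delta_i=O(\sqrt{d/T}\,\ln^{3/2}T)$. So $T=\mathrm{poly}(d,1/\eps)$ suffices, and $M=O(d^2\ln(2d/\eps))$.
\end{proof}

\section{Proofs of the lower bounds}

Let $\varphi(z)=(1-\|z\|^2)_+^2$. Its gradient is bounded by $2$, is $8$-Lipschitz, and vanishes outside the open unit ball.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
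By symmetry, assume $d_1=m$. Let $r=r_{\lambda T}$, where $\lambda\geq1$ will be a large constant. For large $T$, the set $\X_1$ contains $H\geq c_1r^{-m}$ disjoint open balls of radius $r$, with $c_1>0$ depending only on $\X_1$. For each center $a$, put
\[
f^a(x)=-c_0\,r\,\omega(r)\,\varphi((x_1-a)/r),\qquad c_0=1/(8\max\{1,\omega(1)\}).
\]
Its field has norm at most $\min\{1,\omega(r)\}$. Between points at distance $s$, the field changes by at most $\omega(r)\min\{1,s/r\}\leq\omega(s)$. The saddle points form the set $\{a\}\times\X_2$. They are Minty solutions because $\varphi$ decreases along rays, so the problem is coherent. Its gap is $c_0\eps_{\lambda T}$ whenever $\|x_1-a\|\geq r$.

Let the noise be independent Gaussian with covariance $(\sigma^2/d)I$. Run the algorithm on $f=0$. Let $n_a$ be the expected number of queries with first block in the ball around $a$, and let $\pi_a$ be the probability that the output has its first block there. Since $\sum_a(n_a/T+\pi_a)\leq2$, some $a$ satisfies
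\begin{equation}\label{eq:visits}
\pi_a\leq\frac2H,\qquad n_a\leq\frac{2T}H\leq\frac2{c_1\lambda}\Big(1+\frac{\sigma^2}{\omega(r)^2}\Big).
\end{equation}

Compare the laws of the runs on $0$ and on $f^a$. They can be coupled to agree until the ball is queried, so their total variation distance is at most $n_a$. If $\sigma>0$, the chain rule for relative entropy and Pinsker's inequality also bound it by $(dn_a\omega(r)^2/\sigma^2)^{1/2}$. Use the first bound if $\sigma\leq\omega(r)$, and the second otherwise. By \eqref{eq:visits}, the distance is at most $1/4$ once $\lambda$ is large in terms of $d$ and $c_1$.

For large $T$ we also have $\pi_a\leq1/4$. On $f^a$, the output therefore misses the ball with probability at least $1/2$. By \eqref{eq:regular}, its expected gap is at least $c_0\eps_T/(2\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:incoherent}]
For small $r$, let $\mathcal A$ be a maximal $r$-separated subset of $\X_1$, and let $\mathcal B$ be a maximal $2r$-separated subset of $\X_2$. Then $|\mathcal A||\mathcal B|\geq c_1r^{-d}$. A ball of radius $2r$ contains at most $C=5^{d_1}$ points of $\mathcal A$. Draw $b(a)\in\mathcal B$ for each $a\in\mathcal A$, and draw $a^*\in\mathcal A$, all uniformly and independently. Put
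\begin{gather*}
F_a(x)=c_0r^2\,\varphi\Big(\frac{x_1-a}{2r}\Big)\varphi\Big(\frac{x_2-b(a)}r\Big),\\
F=\sum_{a\in\mathcal A}F_a,\qquad f=\sum_{\|a-a^*\|\geq2r}F_a .
\end{gather*}
By bounded overlap, a small $c_0$ independent of $r$ makes $\nabla f$ bounded by $1$ and $1$-Lipschitz. Since $f\geq0$ and $f(a^*,\cdot)=0$, the problem has a saddle point. If $\|x_1-a^*\|\geq3r$, some retained center is within $r$ of $x_1$, so $\Gap(x)\geq9c_0r^2/16$.

Fix the algorithm's random seed and run it on $F$. This run is independent of $a^*$. A query $x$ \emph{visits} the cell $(a,b)$ in row $a$ if $\|x_1-a\|<2r$ and $\|x_2-b\|<r$. Each query visits at most $C$ cells, and at most one per row. Call $a$ \emph{found} if $(a,b(a))$ is visited.

Let $\eta\in(0,1)$. The run on $F-F_a$ is independent of $b(a)$, and it agrees with the run on $F$ up to and including the query that finds $a$. Hence $a$ is found within the first $\eta|\mathcal B|$ visits to its row with probability at most $\eta$. At most $CT/(\eta|\mathcal B|)$ rows receive more visits than that. The expected number of found centers is thus at most $\eta|\mathcal A|+CT/(\eta|\mathcal B|)$.

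The runs on $F$ and $f$ agree unless a found center is within $2r$ of $a^*$. Also, at most $7^{d_1}$ centers are within $3r$ of the first block of the output on $F$. So the output on $f$ has $\|\hat X_1-a^*\|<3r$ with probability at most
\[
C\eta+\frac{C^2T}{\eta|\mathcal A||\mathcal B|}+\frac{7^{d_1}}{|\mathcal A|}.
\]
Take $\eta=1/(6C)$ and $r=c_2T^{-1/d}$, with $c_2$ small. For large $T$, this probability is at most $1/2$. Averaging over the seed, and then fixing a suitable instance, gives $\E[\Gap(\hat X)]\geq9c_0r^2/32$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Anagnostides et~al.(2025)]{AFSZ25}
I.~Anagnostides, G.~Farina, T.~Sandholm, B.~H.~Zhang. 2025. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

\bibitem[Crespi et~al.(2004)]{CGR04}
G.~P.~Crespi, I.~Ginchev, M.~Rocca. 2004. Minty variational inequalities, increase-along-rays property and optimization. \emph{J. Optim. Theory Appl.} 123.

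\bibitem[Dallant et~al.(2024)]{Dal24}
J.~Dallant, F.~Haagensen, R.~Jacob, L.~Kozma, S.~Wild. 2024. An optimal randomized algorithm for finding the saddlepoint. \emph{ESA}.

\bibitem[Dang and Lan(2015)]{DL15}
C.~D.~Dang, G.~Lan. 2015. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. \emph{Comput. Optim. Appl.} 60.

\bibitem[Hsieh et~al.(2020)]{HIMM20}
Y.-G.~Hsieh, F.~Iutzeler, J.~Malick, P.~Mertikopoulos. 2020. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. \emph{NeurIPS}.

\bibitem[Korpelevich(1976)]{Kor76}
G.~M.~Korpelevich. 1976. The extragradient method for finding saddle points and other problems. \emph{Matecon} 12.

\bibitem[Ma et~al.(2019)]{MAM19}
Y.~Ma, S.~Aeron, H.~Mansour. 2019. On the modes of convergence of stochastic optimistic mirror descent (OMD) for saddle point problems. arXiv:1908.01071.

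\bibitem[Mertikopoulos et~al.(2018)]{M18}
P.~Mertikopoulos, B.~Lecouat, H.~Zenati, C.-S.~Foo, V.~Chandrasekhar, G.~Piliouras. 2018. Optimistic mirror descent in saddle-point problems: Going the extra (gradient) mile. arXiv:1807.02629. Conference version: \emph{ICLR} 2019.

\bibitem[Nemirovski(2004)]{Nem04}
A.~Nemirovski. 2004. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15.

\bibitem[Nemirovski and Yudin(1983)]{NY83}
A.~Nemirovski, D.~Yudin. 1983. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Nesterov(2009)]{Nes09}
Y.~Nesterov. 2009. Primal-dual subgradient methods for convex problems. \emph{Math. Program.} 120.

\bibitem[Orabona(2026)]{Ora26}
F.~Orabona. 2026. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773.

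\bibitem[Pethick et~al.(2023)]{Pet23}
T.~Pethick, O.~Fercoq, P.~Latafat, P.~Patrinos, V.~Cevher. 2023. Solving stochastic weak Minty variational inequalities without increasing batch size. arXiv:2302.09029.

\bibitem[Polyak(2001)]{Pol01}
B.~T.~Polyak. 2001. Random algorithms for solving convex inequalities. In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}. Elsevier.

\bibitem[Shor(1977)]{Sho77}
N.~Z.~Shor. 1977. Cut-off method with space extension in convex programming problems. \emph{Cybernetics} 13.

\bibitem[Solodov and Svaiter(1999)]{SS99}
M.~V.~Solodov, B.~F.~Svaiter. 1999. A new projection method for variational inequality problems. \emph{SIAM J. Control Optim.} 37.

\bibitem[Wang et~al.(2018)]{WBS18}
Y.~Wang, S.~Balakrishnan, A.~Singh. 2018. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.

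\bibitem[Yoon and Loizou(2026)]{YL26}
T.~Yoon, N.~Loizou. 2026. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182.

\end{thebibliography}

\end{document}
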